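\documentclass[12pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hd}{\operatorname{hd}}

\begin{document}
\title{A topological characterization of discrete-time linear systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time control systems $x_{k+1}=f_{u_k}(x_k)$ on a locally compact separable metric space, where $f_u(x)$ and $f_u^{-1}(x)$ are continuous in $(x,u)$ and the control range is a compact, connected and locally connected metric space. No differentiability is assumed. We prove a dichotomy: either the topological dimension of the set of $k$-step transition maps grows at least linearly with $k$, or the system is induced by a linear system on a connected Lie group acting on the state space. In particular, a transitive system with an equilibrium is topologically conjugate to a linear system on a homogeneous space if, and only if, this dimension grows sublinearly. This is a discrete-time and topological counterpart of Jouan's equivalence theorem. On finite-dimensional state spaces it also gives a version of Lie's theorem on superposition rules. The proof rests on a criterion, involving one product set of finite length, for a locally connected continuum through the identity of a metrizable group to generate a Lie group. We finish with a necessary and sufficient condition for the accessibility of linear systems on connected Lie groups whose dependence on the control is only continuous.
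\end{abstract}

\section{Introduction}

For a linear control system on $\R^d$,
\[
x_{k+1}=Ax_k+Bu_k,\qquad A\in \mathrm{Gl}(d,\R),
\]
the map that sends the initial state to the state at time $k$ is $x\mapsto A^kx+\sum_{j<k}A^{k-1-j}Bu_j$. However long the control sequence is, its effect on all initial states is recorded by $d$ real numbers.

Colonius, Cossich and Santana \cite{CCS} extended this class to a connected Lie group $G$. Their linear systems have the form
\begin{equation}\label{lin}
g_{k+1}=b(u_k)\,\phi(g_k),\qquad u_k\in U,
\end{equation}
where $\phi$ is an automorphism of $G$ and $b:U\to G$ satisfies $b(0)=e$. The effect of a control sequence is now recorded by one element of $G$. Ayala, Cavalheiro, Cossich and Santana \cite{ACCS} used this property to study controllability on solvable groups, in terms of the spectrum of $d\phi_e$ and the openness of the reachable and controllable sets. For differentiable $b$, accessibility was characterized by Cavalheiro, Santana and Viscovini \cite{CSV}.

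To know the scope of this theory, one needs to know which nonlinear systems are linear systems in disguise. In continuous time the answer is the equivalence theorem of Jouan \cite{Jouan}. A transitive smooth control-affine system is diffeomorphic to a linear system on a Lie group or a homogeneous space exactly when its vector fields are complete and generate a finite-dimensional Lie algebra. In discrete time the question is a topological one. Equation (\ref{lin}) involves no derivative, and the general systems of \cite[Section 2.2]{ACCS} are families of continuous maps of a topological space. There are no vector fields from which to build a Lie algebra.

The purpose of this paper is to show that the finiteness property above already characterizes linear systems, even in a much weakened form. Let $x_{k+1}=f_{u_k}(x_k)$ be a \emph{continuous invertible system}. This means that the state space $M$ is locally compact, separable and metric, that $f_u^{\pm1}(x)$ is continuous in $(x,u)$, and that $U$ is a compact, connected and locally connected metric space with a base point $0$. Put
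\[
\Phi_k=\{f_{u_{k-1}}\circ\cdots\circ f_{u_0}:\ u_j\in U\},\qquad \delta(k)=\dim\Phi_k .
\]
We say that the system is of \emph{Lie type} if it is induced by a system (\ref{lin}) through an action of $G$ on $M$ (Definition \ref{deftype}). Our main result, Theorem \ref{main}, gives
\[
\text{Lie type}\iff \liminf_{k\to\infty}\frac{\delta(k)}{k}=0\iff \delta\Big(\frac{m(m+1)}2\Big)<m\ \text{ for some } m\ge 1 .
\]
In this case $\max_k\delta(k)$ is the least possible dimension of $G$. Thus no rate of growth lies between bounded and linear. The linear rate is optimal, and the gap disappears if $U$ is allowed to be disconnected.

Three consequences follow. First, a transitive system with an equilibrium is conjugate to a linear system on a homogeneous space exactly when $\delta$ grows sublinearly (Theorem \ref{equiv}). Second, if $\dim M<\infty$, the systems of Lie type are those for which $o(k)$ particular solutions determine the transition map at time $k$ up to countably many possibilities (Corollary \ref{super}). This is an analogue of the superposition theorem of Lie and Scheffers \cite{LS}. Third, the accessibility criterion of \cite{CSV} holds for every continuous $b$. In dimension $n$, an accessible system reaches an open set with $n$ nonzero control values and within $n(n+1)/2$ steps (Theorem \ref{kalman}).

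The closest earlier result comes from Hilbert's fifth problem. Gleason and Palais \cite{GP} proved that a locally arcwise connected group whose compact metrizable subsets have bounded dimension is a Lie group; see also Banakh and Zdomskyy \cite{BZ}. Applied to a control system, this requires one bound for compositions of all lengths, run both forward and backward in time. We use forward compositions of a single length. In $\R^n$, Banakh, Jab\l o\'nska and Jab\l o\'nski \cite{BJJ} proved that the $n$-fold sum of a continuum not contained in a hyperplane has nonempty interior. Corollary \ref{powers} extends this to all connected Lie groups, for locally connected continua through the identity. Our method combines three older ideas: Krener's argument \cite{Krener} that a vector field either raises the dimension of a reachable manifold or is tangent to it, the minimal carriers of cycles of Alexandroff's dimension theory, and the choice of a set of maximal dimension as in \cite{GP}.

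Section \ref{s2} collects the topological tools and the definitions. Section \ref{s3} proves the growth theorem in an arbitrary metrizable group. Section \ref{s4} applies it to nonlinear systems, and Section \ref{s5} to the accessibility and controllability of (\ref{lin}).

\section{Preliminaries}\label{s2}

\subsection{Dimension, homology and Lie groups}

A \emph{Peano continuum} is a nonempty compact, connected and locally connected metric space. It is path connected and locally path connected. Finite products and continuous metrizable images of Peano continua are Peano continua.

We write $\dim$ for the covering dimension of a separable metric space, and use the following facts \cite{Eng,HW}.
\begin{itemize}
\item[(D1)] A compact subset of an $n$-manifold has dimension at most $n$, with equality if, and only if, its interior is nonempty.
\item[(D2)] The inverse limit of a sequence of compact spaces of dimension at most $m$ has dimension at most $m$.
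\item[(D3)] If $Z$ is compact and some continuous map $Z\to M^p$ has countable fibers, then $\dim Z\le p\dim M$.
\item[(D4)] The dimension of a metric space does not exceed its Hausdorff dimension.
\end{itemize}

Let $\check H_d$ denote \v Cech homology with coefficients in $\Z/2\Z$. On compact pairs it is homotopy invariant and exact, it commutes with inverse limits, and relative homeomorphisms induce isomorphisms \cite[Chapters IX and X]{ES}. It vanishes in degrees above the dimension.

Let $Z$ be a nonempty compact metric space. If $\dim Z<\infty$, define
\[
\hd Z=\max\{d:\ \check H_d(Y,B)\ne0\text{ for some compact sets }B\subset Y\subset Z\}.
\]
If $\dim Z=\infty$, put $\hd Z=\infty$. Then $\hd$ is a topological invariant, it is monotone under inclusion, $\hd Z\le\dim Z$, and $\hd\,[0,1]^m=m$.

From Lie theory we need three results.
\begin{itemize}
\item[(L1)] A locally compact, locally connected, finite-dimensional separable metric group is a Lie group. This is the solution of Hilbert's fifth problem \cite[Chapter IV]{MZ}.
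\item[(L2)] A path connected subgroup $H$ of a Lie group $L$ is a connected Lie subgroup \cite{Yamabe}. Since $H$ is a leaf of a foliation, a continuous map from a locally connected space to $L$ with values in $H$ is continuous for the Lie topology of $H$.
\item[(L3)] A homomorphism between connected Lie groups whose graph is closed is continuous.
\end{itemize}

\subsection{Control systems and linear systems}

Throughout the paper, $U$ is a Peano continuum with a base point $0$. A compact convex neighborhood of $0\in\R^m$ is an example.

\begin{definition}
A \textbf{continuous invertible system} on a nonempty locally compact separable metric space $M$ is a system
\begin{equation}\label{sys}
x_{k+1}=f_{u_k}(x_k),\qquad u_k\in U,
\end{equation}
in which every $f_u$ is a bijection of $M$ and the maps $(x,u)\mapsto f_u(x)$ and $(x,u)\mapsto f_u^{-1}(x)$ are continuous.
\end{definition}

Let $\mathcal H(M)$ be the group of homeomorphisms of $M$, with the topology of locally uniform convergence of the maps and their inverses. It is a metrizable topological group that acts continuously on $M$, and $u\mapsto f_u$ is continuous. Hence the set $\Phi_k$ of \emph{transition maps} is compact in $\mathcal H(M)$, and $\delta(k)=\dim\Phi_k$ is defined. We set $\Phi_0=\{\mathrm{id}\}$.

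The reachable set of $x$ at time $k$ is $\mathcal R_k(x)=\{F(x):F\in\Phi_k\}$. The system is
\begin{itemize}
\item \emph{controllable} if $\bigcup_k\mathcal R_k(x)=M$ for all $x$;
\item \emph{accessible} if, for all $x$, both $\bigcup_k\mathcal R_k(x)$ and $\bigcup_k\{F^{-1}(x):F\in\Phi_k\}$ have nonempty interior;
\item \emph{transitive} if the group generated by the maps $f_u$ is transitive on $M$.
\end{itemize}
An \emph{equilibrium} is a fixed point of $f_0$. Two systems are \emph{topologically conjugate} if one homeomorphism conjugates their maps $f_u$ for all $u$.

An \emph{ensemble} is a tuple $\mathbf x\in M^p$ whose entries are driven by a common control. Its reachable set is $\mathcal R_k(\mathbf x)=\{(F(x_1),\dots,F(x_p)):F\in\Phi_k\}$. Let $\bar\delta(k)$ be the supremum of $\dim\mathcal R_k(\mathbf x)$ over all finite ensembles. If $(x_i)$ is a dense sequence in $M$, then $\Phi_k$ is the inverse limit of the compact sets $\mathcal R_k(x_1,\dots,x_p)$. By (D2),
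\begin{equation}\label{ens}
\delta(k)\le\bar\delta(k).
\end{equation}

\begin{definition}\label{deftype}
Let $G$ be a connected Lie group, $\phi$ an automorphism of $G$, and $b:U\to G$ a continuous map with $b(0)=e$.
\begin{itemize}
\item[1)] System (\ref{lin}) is a \textbf{linear system on $G$}. If $L$ is a closed subgroup with $\phi(L)=L$, then $f_u(gL)=b(u)\phi(g)L$ is a \textbf{linear system on the homogeneous space $G/L$}.
\item[2)] System (\ref{sys}) is of \textbf{Lie type}, with \textbf{model} $G$, if there are such data and an effective continuous action of $G$ on $M$ satisfying
\[
f_u(x)=b(u)\cdot f_0(x),\qquad f_0(g\cdot x)=\phi(g)\cdot f_0(x)
\]
for all $u\in U$, $g\in G$ and $x\in M$.
\end{itemize}
\end{definition}

The solutions of a system of Lie type are $x_k=g_k\cdot f_0^k(x_0)$, where $g_k$ solves (\ref{lin}) with $g_0=e$. A linear system on $G/L$ is of Lie type, as one sees by dividing $G$ by the kernel of its action.

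\section{Dimension growth in topological groups}\label{s3}

In this section $\G$ is a metrizable topological group. Fix a compatible left-invariant metric $\rho$ and put $|g|=\rho(e,g)$. Then $|g^{-1}|=|g|$, $|gg'|\le|g|+|g'|$ and $\rho(y,yg)=|g|$. The distance to the empty set is infinite.

\subsection{Sheets and their symmetries}

The following objects take the place of the submanifolds in Krener's argument.

\begin{definition}
A \textbf{$d$-sheet} is a pair of compact sets $B\subsetneq Y\subset\G$ with the following property. Some class $z\in\check H_d(Y,B)$ has nonzero image in $\check H_d(Y,Y')$ for every compact $Y'$ with $B\subset Y'\subsetneq Y$.
\end{definition}

\begin{lemma}\label{exist}
Every compact set $Z\subset \G$ with $\hd Z=d<\infty$ contains a $d$-sheet.
\end{lemma}

\begin{proof}
Take compact sets $B\subset Y_0\subset Z$ and $0\neq z_0\in\check H_d(Y_0,B)$. Consider the compact sets $Y$ between $B$ and $Y_0$ for which $z_0$ has zero image in $\check H_d(Y_0,Y)$. This family contains $Y_0$ and does not contain $B$. It is closed under intersections of chains, because \v Cech homology commutes with inverse limits. Let $Y$ be a minimal member.

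By exactness, $z_0$ is the image of some $z\in\check H_d(Y,B)$. If $z$ vanishes in $\check H_d(Y,Y')$, then $z_0$ vanishes in $\check H_d(Y_0,Y')$, and minimality gives $Y'=Y$.
\end{proof}

The next lemma says that a motion which does not raise the dimension must slide a sheet along itself.

\begin{lemma}\label{slide}
Let $(Y,B)$ be a $d$-sheet and $c:[0,1]\to\G$ a path with $\hd\big(Y\,c([0,1])\big)\le d$. If $y\in Y$ and the path $s\mapsto y\,c(0)c(s)^{-1}$ avoids $B$, then this path lies in $Y$.
\end{lemma}

\begin{proof}
After restricting $c$, it is enough to treat $s=1$. Suppose that $y\,c(0)c(1)^{-1}\notin Y$, and define the compact sets
\[
Z=Y\,c([0,1]),\qquad Z'=B\,c([0,1])\cup Yc(1),\qquad Y'=Y\cap Z'c(0)^{-1}.
\]
Then $y\,c(0)\notin Z'$, so $B\subset Y'\subsetneq Y$. Let $z$ be the class of the sheet.

The right translations by $c(s)$ form a homotopy of maps $(Y,B)\to(Z,Z')$. For $s=1$ the whole image lies in $Z'$. Hence the translation by $c(0)$ sends $z$ to zero. This translation factors as
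\[
(Y,B)\longrightarrow(Y,Y')\longrightarrow(Yc(0)\cup Z',Z')\longrightarrow(Z,Z').
\]
The first map does not annihilate $z$, by the definition of a sheet. The second is a relative homeomorphism. The third is injective on $\check H_d$ by the exact sequence of a triple, since $\hd Z\le d$ gives $\check H_{d+1}(Z,Yc(0)\cup Z')=0$. This is a contradiction.
\end{proof}

A sheet need not be a manifold, and Lemma \ref{slide} only applies away from $B$. We now show that the motions which slide it nevertheless belong to a Lie group.

\begin{proposition}\label{lie}
Let $Z\subset\G$ be compact with $\hd Z=d<\infty$. Let $c_1,\dots,c_l:U\to\G$ be continuous maps such that $c_i(0)=e$ and $\hd(Z\,c_i(U))\le d$ for each $i$. Then there is a subgroup $L\subset\G$ with a structure of connected Lie group of dimension at most $d$, such that the inclusion $L\to\G$ is continuous and every $c_i$ is a continuous map into $L$.
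\end{proposition}

\begin{proof}
Take a $d$-sheet $(Y,B)$ in $Z$. Left translations of $Z$ preserve the hypotheses, so we may assume that $e\in Y\setminus B$. Fix $0<R<\rho(e,B)$.

\emph{Step 1: small symmetries of $Y$.} For $0<r\le R$ define
\[
E_r=\{g\in\G:\ |g|\le r,\text{ and } yg^{\pm1}\in Y\text{ for all }y\in Y\text{ with }|y|\le R-r\}.
\]
These sets are symmetric, contain $e$ and increase with $r$. Taking $y=e$ shows that $E_r\subset Y$. Applying the definition twice gives $E_rE_r\subset E_{2r}$ when $2r\le R$.

Let $m(r)$ be the largest value of $\hd C$ over the Peano continua $C$ with $e\in C\subset E_r$. The function $m(r)$ is nondecreasing and takes values in $\{0,\dots,d\}$. We can therefore fix $r\le R/2$ with $m(r)=m(2r)=:m$. Choose a Peano continuum $C$ with $e\in C\subset E_r$ and $\hd C=m$, and an $m$-sheet $(Y_1,B_1)$ in $C$.

If $C'$ is any Peano continuum with $e\in C'\subset E_r$, then $CC'$ is a Peano continuum through $e$ in $E_{2r}$. Hence $\hd(Y_1C')\le m$, and
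\begin{equation}\label{star}
\text{Lemma \ref{slide} applies to }(Y_1,B_1)\text{ and to every path in }C'.
\end{equation}
In particular, we may take $C'=C^{-1}$.

\emph{Step 2: a local subgroup.} Fix $y_1\in Y_1\setminus B_1$ and $\eta>0$ with $3\eta<\rho(y_1,B_1)$. Put
\[
Q=y_1^{-1}C,\qquad Q_t=\{g\in Q:|g|<t\}.
\]
Since $Q$ is locally path connected, there is $\varepsilon\in(0,\eta)$ such that each $g\in Q_\varepsilon$ is the endpoint of a path $g_s$ in $Q_\eta$ with $g_0=e$ and $g_1=g$.

Let $g,g'\in Q_\varepsilon$, with such paths $g_s$ and $g'_s$. First apply (\ref{star}) with $y=y_1$ and $c(s)=(y_1g_s)^{-1}\in C^{-1}$. The path $y\,c(0)c(s)^{-1}=y_1g_s$ avoids $B_1$, so $y_1g\in Y_1$. Next apply (\ref{star}) with $y=y_1g$ and $c(s)=(y_1g'_{1-s})^{-1}$. The path
\[
y\,c(0)c(s)^{-1}=y_1\,g\,g'^{-1}g'_{1-s}
\]
stays within $3\eta$ of $y_1$, so it also avoids $B_1$. Its endpoint $y_1gg'^{-1}$ lies in $Y_1\subset C$. We have shown that $Q_\varepsilon Q_\varepsilon^{-1}\subset Q$. Consequently,
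\begin{equation}\label{local}
Q_t^{-1}=Q_t,\qquad Q_sQ_t\subset Q_{s+t}\qquad(0<s,t\le\varepsilon).
\end{equation}

\emph{Step 3: the Lie group.} Let $L'$ be the subgroup generated by $Q_{\varepsilon/3}$. For $g\in Q_{\varepsilon/3}$ and $t\le\varepsilon/3$, relations (\ref{local}) give
\[
gQ_tg^{-1}\subset Q,\qquad gQ_t=\{x\in Q:\rho(g,x)<t\}.
\]
By the first relation and the continuity of conjugation in $\G$, the set $gQ_tg^{-1}$ lies in any prescribed $Q_s$ once $t$ is small. The same then holds for every $g\in L'$. Together with (\ref{local}), this shows that the sets $Q_t$, $t\le\varepsilon/3$, form a neighborhood base at $e$ for a metrizable group topology on $L'$. The inclusion $L'\to\G$ is continuous.

By the second relation, $Q_{\varepsilon/3}$ is open in $L'$ and keeps its original topology. Thus $L'$ is locally homeomorphic to an open subset of $C$. Since $C\subset Z$ is a finite-dimensional Peano continuum, $L'$ is locally compact, locally connected and locally finite-dimensional. Its identity component $L$ is open and $\sigma$-compact, and it is a Lie group by (L1). The set $C$ contains a cube of dimension $\dim L$, so $\dim L\le m\le d$.

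\emph{Step 4: the maps $c_i$.} Fix $i$ and $u\in U$. Every $v$ close enough to $u$ is joined to it by a path $v_s$, with $v_0=u$ and $v_1=v$, such that
\[
|c_i(v_s)c_i(v_t)^{-1}|<\min(r,\eta)\qquad\text{for all }s,t.
\]
Apply Lemma \ref{slide} to $(Y,B)$ along the subpaths of $s\mapsto c_i(v_s)$, in both directions. For $y\in Y$ with $|y|\le R-r$, the resulting paths have norm at most $R$ and so avoid $B$. It follows that $c_i(v_s)c_i(v_t)^{-1}\in E_r$ for all $s,t$.

The image of $c(s)=c_i(v_s)c_i(u)^{-1}$ is therefore a Peano continuum through $e$ in $E_r$. Applying (\ref{star}) with $y=y_1$, we get $y_1c_i(u)c_i(v)^{-1}\in Y_1$. Hence $c_i(u)c_i(v)^{-1}$ belongs to $Q$, and it tends to $e$ in the topology of $L$ as $v\to u$. In particular the coset $Lc_i(u)$ is a locally constant function of $u$. Since $U$ is connected and $c_i(0)=e$, the map $c_i$ takes values in $L$, and it is continuous into $L$.
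\end{proof}

\subsection{Products twisted by an automorphism}

Let $\phi$ be an automorphism of the topological group $\G$, and let $b:U\to\G$ be continuous with $b(0)=e$. Put $S=b(U)$. For a finite set $J=\{j_1<\dots<j_m\}\subset\N_0$ and for $k\ge 0$, write
\[
R_J=\phi^{j_1}(S)\cdots\phi^{j_m}(S),\qquad R_k=S\,\phi(S)\cdots\phi^{k-1}(S),
\]
where an empty product is $\{e\}$. As $e\in S$, we have $R_J\subset R_k$ whenever $J\subset[0,k)$. Let $K_k$ be the subgroup generated by $R_k$, and let $K=\bigcup_kK_k$.

Suppose that $K$ has a structure of connected Lie group for which $K\to\G$ and $b:U\to K$ are continuous and $\phi|_K$ is an automorphism. By (L3) this structure is unique, and we put $n=\dim K$. If there is no such structure, we put $n=\infty$.

\begin{lemma}\label{step}
Let $Z\subset\G$ be compact with $\hd Z=d<n$. Let $l\ge1$ satisfy $l=d+1$ or $\phi(K_l)\subset K_l$. Then for every $k\ge0$ there is $j\in[k,k+l)$ with $\hd(Z\phi^j(S))>d$.
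\end{lemma}

\begin{proof}
Suppose not. Replacing $Z$ by $\phi^{-k}(Z)$, we may assume $k=0$. Proposition \ref{lie}, applied to $b,\phi\circ b,\dots,\phi^{l-1}\circ b$, gives a Lie group $L$ of dimension at most $d$. By (L2),
\[
\{e\}=K_0\subset K_1\subset\dots\subset K_l
\]
are connected Lie subgroups of $L$. If $l=d+1$, two consecutive ones have the same dimension, so $K_q=K_{q+1}$ for some $q<l$. Then $K_q$ contains $S$ and $\phi(K_q)\subset K_{q+1}=K_q$, which gives $K=K_q=K_l$. If $\phi(K_l)\subset K_l$, then again $K=K_l$.

Thus $K$ is a connected Lie subgroup of $L$, and $b:U\to K$ is continuous by (L2). The graph of $\phi|_K$ is closed, since $\phi$ is continuous on $\G$. By (L3), $\phi|_K$ is an injective continuous endomorphism of a connected Lie group, hence an automorphism. Therefore $n\le d$, a contradiction.
\end{proof}

\begin{theorem}\label{growth}
With the notation above:
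\begin{itemize}
\item[1)] For every integer $0\le m\le n$ there is $J\subset[0,m(m+1)/2)$ with $|J|\le m$ and $\dim R_J\ge m$.
\item[2)] If $\phi(K_q)\subset K_q$ for some $q\ge1$, then $\dim R_k\ge\min(\lfloor k/q\rfloor,n)$ for all $k$.
\item[3)] If there is no such $q$, then $\dim R_k\ge k$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove the inequalities for $\hd$.

1) For $m=0$ take $J=\emptyset$. Suppose that $J$ works for $m$ and that $m<n$. If $\hd R_J>m$, then $J$ also works for $m+1$. If $\hd R_J=m$, apply Lemma \ref{step} with $Z=R_J$, $k=m(m+1)/2$ and $l=m+1$. Add the resulting index $j<(m+1)(m+2)/2$ to $J$.

2) The set $R_{k+q}$ contains $R_k\phi^j(S)$ for every $j\in[k,k+q)$. By Lemma \ref{step}, $\hd R_{k+q}>\hd R_k$ whenever $\hd R_k<n$. The claim follows by induction.

3) Suppose that $\hd R_{k+1}=\hd R_k=d<\infty$. Take a $d$-sheet $(Y,B)$ in $R_k$ and a point $y\in Y\setminus B$. Given $u\in U$, Lemma \ref{slide} shows that $y\,\phi^k(b(u)b(v)^{-1})\in Y$ for all $v$ near $u$. Since $Y\subset K_k$, the coset $K_k\phi^k(b(u))$ is locally constant in $u$. Hence $\phi^k(S)\subset K_k$ and $K_{k+1}=K_k$. This gives $\phi(K_{k+1})\subset K_{k+1}$, contrary to the hypothesis. So $\hd R_k$ increases strictly as long as it is finite.
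\end{proof}

For $\phi=\mathrm{id}$ we obtain a finite form of the theorems of Gleason--Palais and Yamabe.

\begin{corollary}\label{powers}
Let $S\subset\G$ be a Peano continuum containing $e$.
\begin{itemize}
\item[1)] If $\dim S^k<k$ for some $k$, then the subgroup generated by $S$ is the image of a connected Lie group of dimension $\dim S^k$ under a continuous injective homomorphism.
\item[2)] If $\G$ is a connected Lie group of dimension $N$ and $S$ generates $\G$, then $S^N$ has nonempty interior.
\end{itemize}
\end{corollary}

\begin{proof}
Take $U=S$, the inclusion $b$, and $q=1$. Theorem \ref{growth} gives $\dim S^k\ge\min(k,n)$. If $n<\infty$, then $S^k$ is compact in the Lie group $K$, so $\dim S^k\le n$. This proves 1). In 2) we have $n=N$, and (D1) applies.
\end{proof}

\section{Equivalence with linear systems}\label{s4}

\subsection{General results}

Given a continuous invertible system (\ref{sys}), we apply Section \ref{s3} with
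\[
\G=\mathcal H(M),\qquad \phi(F)=f_0\circ F\circ f_0^{-1},\qquad b(u)=f_u\circ f_0^{-1}.
\]
The identity
\begin{equation}\label{word}
f_{u_{k-1}}\circ\dots\circ f_{u_0}=b(u_{k-1})\,\phi(b(u_{k-2}))\cdots\phi^{k-1}(b(u_0))\,f_0^k
\end{equation}
shows that $\Phi_k=R_kf_0^k$. In particular, $\delta(k)=\dim R_k$. We can now prove the main result.

\begin{theorem}\label{main}
Consider a continuous invertible system (\ref{sys}) whose control range is a Peano continuum.
\begin{itemize}
\item[1)] If the system is of Lie type, then $K$ is a model, and it is contained in every model. With $n=\dim K$, one has $\delta(k)\le n$ for all $k$, with equality for $k\ge n(n+1)/2$.
\item[2)] If the system is not of Lie type, then there is an integer $q\ge1$ such that
\[
\delta(k)\ge\lfloor k/q\rfloor\qquad\text{for all }k.
\]
Moreover, $\delta(m(m+1)/2)\ge m$ for all $m$.
\end{itemize}
If $f_0=\mathrm{id}$, equality holds in 1) for $k\ge n$, and one can take $q=1$ in 2). All these statements remain true with $\bar\delta$ in place of $\delta$.
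\end{theorem}

\begin{proof}
Let $n\le\infty$ be the number defined in Section \ref{s3}. If $n<\infty$, then the Lie group $K$ acts effectively and continuously on $M$ and is a model.

Conversely, let $G$ be a model. The action identifies $G$ with a subgroup of $\mathcal H(M)$, with continuous inclusion. Under this identification the data of Definition \ref{deftype} are the maps $\phi$ and $b$ above. Hence $K\subset G$, and $R_k$ is a compact subset of $G$. Thus $\dim R_k\le\dim G$ for all $k$, and item 1) of Theorem \ref{growth} gives $n\le\dim G$. So the system is of Lie type exactly when $n<\infty$.

Suppose that $n<\infty$, and let $\mathbf x$ be an ensemble. The set $\mathcal R_k(\mathbf x)=R_k\cdot f_0^k(\mathbf x)$ is homeomorphic to a compact subset of the quotient of $K$ by the stabilizer of $f_0^k(\mathbf x)$. Together with (\ref{ens}), this gives $\delta(k)\le\bar\delta(k)\le n$.

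All the lower bounds, for finite and for infinite $n$, follow from Theorem \ref{growth} and (\ref{ens}). If $f_0=\mathrm{id}$, item 2) of that theorem applies with $q=1$.
\end{proof}

The equivalence theorem follows. The state space is not assumed to be a manifold, or even finite-dimensional.

\begin{theorem}\label{equiv}
A transitive continuous invertible system with an equilibrium is topologically conjugate to a linear system on a homogeneous space if, and only if, $\liminf_{k\to\infty}\delta(k)/k=0$.
\end{theorem}

\begin{proof}
The function $\delta$ is a conjugacy invariant, and it is bounded for linear systems on homogeneous spaces.

Conversely, if the lower limit is zero, then $K$ is a model by Theorem \ref{main}. Let $o$ be an equilibrium and $L$ its stabilizer in $K$. The group generated by the maps $f_u$ consists of the maps $gf_0^j$ with $g\in K$ and $j\in\Z$. Since $f_0(o)=o$, transitivity gives $K\cdot o=M$. As $K$ is a connected Lie group and $M$ is locally compact, $gL\mapsto g\cdot o$ is a homeomorphism $K/L\to M$. Finally, $f_0(g\cdot o)=\phi(g)\cdot o$. Therefore $\phi(L)=L$ and $f_u(g\cdot o)=b(u)\phi(g)\cdot o$.
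\end{proof}

A superposition rule recovers all solutions from finitely many particular ones. Let $p(k)$ be the least size of an ensemble $\mathbf x$ for which the map $F\mapsto F(\mathbf x)$ on $\Phi_k$ has countable fibers, and put $p(k)=\infty$ if there is none. The ensemble may depend on $k$, the rule may be multivalued, and no regularity is required of it.

\begin{corollary}\label{super}
Suppose that $\dim M<\infty$. A continuous invertible system on $M$ is of Lie type if, and only if, $\liminf_{k\to\infty}p(k)/k=0$. In that case one ensemble of at most $n=\dim K$ points determines the transition map up to finitely many possibilities, at every time.
\end{corollary}

\begin{proof}
By (D3), $\delta(k)\le p(k)\dim M$ whenever $p(k)$ is finite. So the condition is sufficient, by Theorem \ref{main}.

Suppose that the system is of Lie type. If the stabilizer in $K$ of an ensemble has positive dimension, its identity component moves some point of $M$. Adding this point to the ensemble lowers the dimension of the stabilizer. Hence some ensemble $\mathbf x$ of at most $n$ points has a discrete stabilizer $D$. The fibers of $g\mapsto g\cdot f_0^k(\mathbf x)$ are the cosets of the discrete subgroup $\phi^k(D)$. Each of them meets the compact set $R_k$ in a finite set.
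\end{proof}

For controllable systems, the case of one particular solution singles out the class studied in \cite{ACCS}.

\begin{corollary}\label{group}
Consider a controllable continuous invertible system with an equilibrium $o$, and suppose that $\dim M<\infty$. It is topologically conjugate to a linear system on a connected Lie group if, and only if, for every $k$, any two maps in $\Phi_k$ that agree at $o$ are equal.
\end{corollary}

\begin{proof}
The $k$-step transition maps of (\ref{lin}) have the form $x\mapsto g\,\phi^k(x)$, so they are determined by their value at any one point.

Conversely, the condition gives $\delta(k)\le\dim M$. By Theorems \ref{main} and \ref{equiv}, $M=K/L$ and $\dim K\le\dim M$. Thus $L$ is discrete, and $\pi:K\to M$, $\pi(g)=g\cdot o$, is a covering map. By hypothesis, $\pi$ maps each of the increasing compact sets $R_k$ homeomorphically onto $\mathcal R_k(o)$.

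The sets $\mathcal R_k(o)$ cover $M$, so by Baire's theorem one of them has an interior point. Steering this point to an arbitrary $y\in M$ shows that $y$ is interior to some $\mathcal R_k(o)$. The inverses of the maps $\pi|_{R_k}$ therefore fit together into a continuous section of $\pi$. Since $K$ is connected, $\pi$ is a homeomorphism and $L=\{e\}$.
\end{proof}

\subsection{Smooth systems and examples}

Suppose now that $M$ is a smooth manifold and that $U\subset\R^m$ is a compact convex neighborhood of $0$. Call the system \emph{smooth} if the maps $f_u$ are diffeomorphisms and $f_u(x)$ is $C^\infty$ in $(x,u)$, for $u$ in a neighborhood of $U$. Let $\Gamma^+$ be the family of vector fields
\[
\frac{\partial}{\partial v_i}\Big|_{v=0}(f_u\circ F)^{-1}\circ f_{u+v}\circ F,\qquad u\in U,\quad F\in\bigcup_{k\ge0}\Phi_k,\quad 1\le i\le m.
\]
It was introduced by Jakubczyk and Sontag \cite{JS}, and it is used in \cite{ACCS} to test accessibility. It also detects linearity, and no completeness hypothesis is needed.

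\begin{corollary}\label{smooth}
A smooth system is of Lie type if, and only if, $\Gamma^+$ spans a finite-dimensional real vector space.
\end{corollary}

\begin{proof}
Suppose that the span has dimension $s<\infty$. Fix an ensemble $\mathbf x$, and consider the map $(u_0,\dots,u_{k-1})\mapsto T(\mathbf x)$, where $T=f_{u_{k-1}}\circ\dots\circ f_{u_0}$. Each partial derivative has the form $(dT_{x_j}V(x_j))_j$ for some $V\in\Gamma^+$. So the rank is at most $s$ at every point of $U^k$. A $C^\infty$ map sends the points where its rank is at most $s$ to a set of Hausdorff dimension at most $s$ \cite[3.4.3]{Fed}. By (D4), $\bar\delta(k)\le s$, and Theorem \ref{main} applies.

Conversely, the model $K$ acts continuously by diffeomorphisms, and such an action of a Lie group is smooth \cite[Chapter V]{MZ}. Choose an ensemble $\mathbf x$ with discrete stabilizer, as in Corollary \ref{super}. The map $g\mapsto g\cdot\mathbf x$ is an immersion, $b$ is continuous, and $u\mapsto b(u)\cdot\mathbf x$ is smooth. Hence $b$ is smooth on $\operatorname{int}U$.

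The map $(f_u\circ F)^{-1}\circ f_{u+v}\circ F$ is the conjugate of $b(u)^{-1}b(u+v)$ by $f_0\circ F$, which normalizes $K$. For $u\in\operatorname{int}U$ its derivatives at $v=0$ are therefore infinitesimal generators of the action of $K$. These generators form a finite-dimensional space, so by continuity the same holds for all $u\in U$.
\end{proof}

\begin{example}
The linear rate in Theorem \ref{main} is optimal. On $\R^2$ take $f_u(x,y)=(x,y+\sin(ux))$ with $u\in[-1,1]$. The vector fields $x\cos(ux)\,\partial_y$ span an infinite-dimensional space, so the system is not of Lie type. Since $f_0=\mathrm{id}$, we get $\delta(k)\ge k$. On the other hand, each $\mathcal R_k(\mathbf x)$ is a Lipschitz image of a $k$-cube. Hence $\delta(k)=\bar\delta(k)=k$.
\end{example}

\begin{example}
The connectedness of $U$ cannot be dropped. Let $\Omega$ be the orbit of the ray $\omega_0=111\cdots$ under the first Grigorchuk group, with the discrete topology, and let $A$ be the standard set of four involutions generating this group. On $M=\Omega\times\R$ take $U=A\times[0,1]$ and
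\[
f_{(s,t)}(\omega,y)=(s\omega,\ y+t\,\mathbf 1_{\{\omega=\omega_0\}}).
\]
For fixed $s_0,\dots,s_{k-1}$, the transition maps form a cube whose dimension is the number of distinct points $s_0s_1\cdots s_{j-1}\omega_0$, $0\le j<k$. Bartholdi and Erschler \cite{BE} proved that the largest size of such an inverted orbit is of order $k^\alpha$, with $\alpha\approx0.7674$. So $\delta$ is unbounded and sublinear.
\end{example}

\section{Accessibility and controllability on Lie groups}\label{s5}

We return to system (\ref{lin}) and apply Section \ref{s3} with $\G=G$. For differentiable $b$, the equivalence of 1) and 2) below is \cite[Theorem 3.17]{CSV}.

\begin{theorem}\label{kalman}
Consider the linear system (\ref{lin}) on a connected Lie group $G$ of dimension $n$, with $b$ continuous on a Peano continuum $U$. The following conditions are equivalent:
\begin{itemize}
\item[1)] the system is accessible;
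\item[2)] no proper $\phi$-invariant connected Lie subgroup of $G$ contains $b(U)$;
\item[3)] there is a set of at most $n$ instants such that the controls equal to $0$ at all other instants steer $e$, at time $n(n+1)/2$, onto a set with nonempty interior.
\end{itemize}
If these conditions hold and $\phi$ preserves the subgroup generated by $b(U)$, then $\mathcal R_n(e)$ has nonempty interior.
\end{theorem}

\begin{proof}
We have $\mathcal R_k(g)=R_k\phi^k(g)$, and the set of points steered to $g$ in $k$ steps is $\phi^{-k}(R_k^{-1}g)$. So 3) implies 1). A subgroup excluded by 2) would contain every $R_k$ and have empty interior. So 1) implies 2).

Assume 2). The group $K$ is path connected, so it is a connected Lie subgroup by (L2). It satisfies $\phi(K)\subset K$, and comparing dimensions gives $\phi(K)=K$. Hence $K=G$, and the number $n$ of Section \ref{s3} is $\dim G$. Put $k=n(n+1)/2$. Theorem \ref{growth} and (D1) give $J\subset[0,k)$ with $|J|\le n$ such that $R_J$ has nonempty interior. As in (\ref{word}), $R_J$ is the set reached from $e$ at time $k$ by the controls with $u_{k-1-j}=0$ for $j\notin J$. This proves 3). The last assertion follows from item 2) of Theorem \ref{growth} with $q=1$.
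\end{proof}

The number $n$ of instants is optimal: if $U$ is an interval and $b$ is smooth, fewer instants give a set of measure zero.

\begin{corollary}
If $G$ is compact and connected, then system (\ref{lin}), with $b$ continuous and $\phi$ any automorphism, is controllable if, and only if, condition 2) of Theorem \ref{kalman} holds.
\end{corollary}

\begin{proof}
Controllability implies accessibility, and hence 2). Conversely, let $\mu$ be the Haar probability measure, which $\phi$ preserves, and choose $k$ with $\mu(R_k)>0$. Kemperman's inequality \cite{Kem} states that $\mu(AB)\ge\min(1,\mu(A)+\mu(B))$ for nonempty compact subsets of a compact connected group. Since $R_{(j+1)k}=R_{jk}\phi^{jk}(R_k)$, we get $\mu(R_{jk})=1$ for large $j$. A closed set of full measure is the whole group. Therefore $\mathcal R_{jk}(g)=G$ for all $g$.
\end{proof}

\begin{example}
Consider the affine group $\R^+\times\R$ with product $(x_1,y_1)(x_2,y_2)=(x_1x_2,y_2+x_2y_1)$. Its linear systems are described in \cite[Section 3.2]{ACCS} by
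\[
\phi(x,y)=(x,a(x-1)+dy),\qquad b(u)=(h(u),g(u)),
\]
with $d\neq0$, $h(0)=1$ and $g(0)=0$. There, accessibility is obtained for smooth $h$ and $g$ satisfying $h'(0)\ne0$ and $ah'(0)\neq(1-d)g'(0)$.

Let $h$ and $g$ be only continuous. The one-dimensional connected Lie subgroups are $\{x=1\}$ and $\{y=\lambda(x-1)\}$ with $\lambda\in\R$. The first is always $\phi$-invariant, and the second is invariant exactly when $a=(1-d)\lambda$. By Theorem \ref{kalman}, the system fails to be accessible if, and only if, either $h\equiv1$, or $g\equiv\lambda(h-1)$ for some $\lambda$ with $a=(1-d)\lambda$.
\end{example}

\begin{remark}
Two quantitative questions remain. We do not know whether one can always take $q=1$ in Theorem \ref{main}. Nor do we know whether the time $n(n+1)/2$ in Theorem \ref{kalman} can be replaced by $n$ for every automorphism $\phi$ and every continuous $b$.
\end{remark}

\end{document}
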